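\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{\sc Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\def\Pr{\mathrm P}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf The Label Cost of Distribution-Free Significance Analysis for Linearly Separated Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When class labels are costly, one would like to know whether two classes really differ before paying for enough labels to train a classifier. For Gaussian covariates in dimension $d$ and classes separated by a hyperplane, unlabeled data are known to reduce the number of labels needed from order $d$ to order $\sqrt d$. In this article, we determine, up to powers of $\log d$, how much of this saving remains in the worst case over covariate distributions. If the labeled observations are selected at random, order $d/(\log d)^2$ labels are necessary, even when the covariate distribution is known exactly. If the analyst chooses which of $n$ observations to label, where $Cd\le n\le e^d$, then $d/\log n$ labels are necessary and sufficient, up to powers of $\log d$. The lower bound covers sequential choices. It holds for balanced, perfectly separable classes and a known mixture of centered Gaussian distributions with diagonal covariance matrices. The upper bound holds for every covariate distribution and needs only one batch of labels; no computational efficiency is claimed for it. Thus, without distributional assumptions, polynomially many unlabeled observations save at most a polylogarithmic factor in the number of labels.
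\end{abstract}

\section{Introduction}

A classification study presumes that its classes differ in the measured covariates. Checking this is hardest when the dimension $d$ is large and only a few observations have been labeled. Lu and Qiao (2015) proposed to bring the unlabeled observations into the test. Their SigPal procedure, like the SigClust procedure of Liu et al.\ (2008), is calibrated by simulation from a fitted Gaussian distribution. The DiProPerm test (Wei et al., 2016) needs no such model, but it uses labeled observations only. This leaves a basic question: how many labels can unlabeled data replace when no model for the covariates is available?

There is reason to hope for a large saving. Take the most favorable alternative, in which a hyperplane separates the classes perfectly. Any $d$ points in general position are separable, however they are labeled, so a small labeled sample appears uninformative. Yet for Gaussian covariates whose covariance has been learned from unlabeled data, about $\sqrt d$ labels suffice (Balcan et al., 2012; Kong and Valiant, 2018). One might expect the same for any covariate distribution once enough unlabeled data have revealed it, especially if the analyst may choose which observations to label.

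We show that this is false, and we find the correct rate. Let $m$ of $n$ observations be labeled, where $Cd\le n\le e^d$. In the worst case over covariate distributions, and up to powers of $\log d$, linearly separated classes can be distinguished from uninformative labels if and only if
\[
m\gtrsim d\quad\text{(labels placed at random)},\qquad
m\log n\gtrsim d\quad\text{(labels placed by the analyst)}.
\]
Exact knowledge of the covariate distribution changes neither condition. Choosing each observation after seeing the earlier labels does not change the second.

A simple example illustrates the obstruction. Suppose that the observations fall into $L$ recognizable strata, and that the label in stratum $i$ is the sign of coordinate $j_i$, possibly reversed. With suitable coordinate scales, a single hyperplane reproduces this rule to any desired accuracy, for every increasing sequence $j_1<\dots<j_L$. The sequence can be made so unpredictable that labels from different strata cannot be combined, even when $L$ is nearly $d$. An analyst who chooses the labels defeats this example by staying within one stratum. Our main construction removes that possibility: each observation carries its own random decreasing curve, the hyperplane encodes a random increasing curve, and the label is decided where the two curves cross.

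Section 2 reviews earlier results. Section 3 formulates the problem and describes a test. Section 4 states the theorems, and Section 5 concludes. All proofs are in the appendix.

\section{Tests with Unknown and Known Covariate Distribution}

In this section, we review the two lines of work closest to ours. Both include results on property testing, where a separable labeling is to be distinguished from every labeling that is far from separable. In significance analysis it need only be distinguished from pure noise. That is an easier task, so lower bounds for it are harder to obtain.

\subsection{Unknown Distribution}

Blais et al.\ (2021) proved that distribution-free property testing of halfspaces requires nearly $d$ observations. Chen and Patel (2022) extended this to testers that make queries, and Chen et al.\ (2026) found the exact order for random samples. For linear regression with unrestricted unknown covariance, Kong and Valiant (2018) showed that order $d$ observations are needed to distinguish a noiseless response from pure noise. In these results the covariate distribution is hidden and every observation is counted. They do not limit the number of labels when unlabeled data are free.

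\subsection{Known Distribution}

For standard Gaussian covariates, Balcan et al.\ (2012) gave a test with $O(\sqrt{d\log d})$ labels. They also introduced testing with labels chosen from an unlabeled pool. Up to logarithms, their lower bounds are $\sqrt d$ for random labels and $d^{1/3}$ for labels chosen from a pool of polynomial size. Kong and Valiant (2018) obtained $O(\sqrt d)$, and noted that unlabeled data can supply the covariance. Their classification results assume Gaussian covariates, and they suggested that strong assumptions may be unavoidable. Harms (2019) reached nearly $\sqrt d$ for all rotation-invariant distributions. For significance analysis with a known covariate distribution, we are aware of no published lower bound of larger polynomial order than $\sqrt d$.

\section{Distribution-Free Significance Analysis}

We first specify the hypotheses and the ways in which labels may be placed. We then present the test that attains our upper bound.

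\subsection{Background and Hypotheses}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\R^d\times\{-1,1\}$, where $d\ge2$. The distribution $P$ of $X$ is arbitrary. Write $f(x)=\Pr(Y=1\mid X=x)$ and $\pi=\Pr(Y=1)$. For a fixed $\gamma\in(0,1/2]$, the hypotheses are

\medskip
$H_0$: $Y$ is independent of $X$, and

$H_1$: for some halfspace $H$, $f\ge\pi+\gamma$ on $H$ and $f\le\pi-\gamma$ off $H$.
\medskip

\noindent The null hypothesis says that the two classes have the same distribution. It is the null hypothesis of DiProPerm and, unlike that of SigPal, does not require $P$ to be Gaussian. The alternative permits noisy labels. It contains all perfectly separable classes whose proportions are at least $\gamma$.

A test sees all the $X_i$ and at most $m$ of the $Y_i$, and may be randomized. It has \emph{random labels} if it sees $Y_1,\dots,Y_m$, as in Lu and Qiao (2015). It has \emph{chosen labels} if it requests them one at a time, using all the covariates and all earlier answers. We call a test \emph{successful for $P$} if, with this covariate distribution, its size is at most $0.05$ and its power is at least $0.95$ throughout $H_1$. The letters $c,C$ denote positive absolute constants, and $C_\gamma$ depends only on $\gamma$. Their values may change from line to line.

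\subsection{Proposed Method}

The baseline is the \emph{halfspace scan}. It uses $C_\gamma d$ random labels and rejects if the sample covariance of $1\{X\in H\}$ and $1\{Y=1\}$ exceeds $\gamma/4$ for some halfspace $H$.

To improve on it, we form groups of observations whose class proportions must vary under every alternative. Put $p=d+1$ and $\tilde x_i=(X_i',1)'$. For a vector $f\in[0,1]^n$, let $\bar f$ be its average, and let $\nu(f)=\sum_i\nu_if_i$ for a probability vector $\nu$. Let $\mathcal F$ consist of those $f$ for which some $w\in\R^p$ satisfies
\[
\sign(w'\tilde x_i)(f_i-\bar f)\ge\gamma/2,\qquad i=1,\dots,n.
\]
For an integer $1\le k\le p$, a \emph{$k$-design} is a random probability vector $\nu$ such that
\begin{gather}
\E\nu_i=\frac1n\ \text{ for all }i,\qquad \E\max_i\nu_i\le\frac{(2p)^k}{n},\label{eq:spread}\\
\E\{\nu(f)-\bar f\}^2\ge v_k:=\frac{\gamma^2k}{64p}\quad\text{for all }f\in\mathcal F.\label{eq:vary}
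\end{gather}
Theorem \ref{th:upper} shows that a $k$-design exists for every set of points.

\begin{algorithm}\label{alg}
If $n<(C_\gamma p)^{10}$, apply the halfspace scan. Otherwise proceed as follows.
\begin{enumerate}
\item \textbf{Design:} take a $k$-design with $k=\min\{p,\lfloor\log n/(2\log(2p))\rfloor\}$. Let $S$ be the least integer with $4^{-S}\le v_k/2$.
\item \textbf{Labeling:} for each $s=1,\dots,S$, draw $\lceil40S4^{-s}/v_k\rceil$ independent copies of $\nu$. From each copy draw a group of $\lceil C_\gamma4^s\log p\rceil$ independent indices. Also draw a reference group of that size uniformly. If any index is drawn twice in the whole procedure, retain $H_0$. Otherwise request all these labels.
\item \textbf{Testing:} reject if, for some $s$, the proportion of positive labels in some group differs from that in its reference group by more than $2^{-s-1}$.
\end{enumerate}
\end{algorithm}

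The indices are selected without looking at any label. The requested labels are therefore exchangeable under $H_0$, and a permutation $p$-value may also be reported.

\section{Theoretical Property}

In this section, we give two lower bounds and then show that they are attained up to logarithmic factors. Let $\mathcal G_d$ be the class of finite mixtures of centered Gaussian distributions on $\R^d$ with nonsingular diagonal covariance matrices. If $P\in\mathcal G_d$ and $\omega\ne0$, the rule $Y=\sign(\omega'X)$ gives balanced, perfectly separable classes. It thus belongs to $H_1$ for every $\gamma$.

Given $P$ and a prior $\Pi$ on $\omega$, the \emph{advantage} of a test is its rejection probability under this rule, averaged over $\Pi$, minus its rejection probability when the labels are independent fair coins. The test may depend on $P$ and $\Pi$. A successful test has advantage at least $0.9$.

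\begin{theorem}\label{th:random}
For every $d\ge2$ and $\varepsilon\in(0,1]$, there are $P\in\mathcal G_d$ and a prior $\Pi$ such that, for every $n$, every test with
\[
m\le c\,\varepsilon^2d/(\log d)^2
\]
random labels has advantage at most $\varepsilon$.
\end{theorem}

Theorem \ref{th:random} applies to any way of imputing the missing labels and to any test statistic. Its prior is built from unpredictable paths, an idea of Benjamini et al.\ (1998) and H\"aggstr\"om and Mossel (1998). Arias-Castro et al.\ (2008) used such paths as priors for detecting a trail in a noisy lattice.

The next theorem is our main lower bound. One distribution serves for all sample sizes.

\begin{theorem}\label{th:chosen}
For every sufficiently large $d$, there are $P\in\mathcal G_d$ and a prior $\Pi$ with the following property. If $n\ge2$ and
\[
m\log n\le d/(\log d)^{47},
\]
then every test with $m$ chosen labels has advantage at most $C/\log d$.
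\end{theorem}

The exponent $47$ has not been optimized. Sequential choice prevents the second moment calculation used for Theorem \ref{th:random}. We instead control the likelihood ratio at all scales simultaneously, after discarding the regions that the test has examined too closely. The factor $\log n$ comes from a union bound over the observations that might be requested. A similar factor appears in the lower bound of Diakonikolas et al.\ (2024) for learning unbalanced Gaussian halfspaces. The following theorem shows that here it is a real gain, available for every distribution.

\begin{theorem}\label{th:upper}
Every set of $n$ points in $\R^d$ has a $k$-design for each $1\le k\le d+1$. If $n\ge C_\gamma d$, the halfspace scan and Algorithm \ref{alg} are both successful for every $P$. Algorithm \ref{alg} uses a single batch of at most
\[
C_\gamma\Big(1+\frac d{\log n}\Big)(\log d)^4
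\]
labels, and requires no knowledge of $P$.
\end{theorem}

The proof repeatedly applies the linear normalization of Tyler (1987) and Forster (2002) to the unknown normal vector. It produces a martingale of posterior distributions, in the spirit of stochastic localization (Eldan, 2013). The result is not a consequence of VC dimension alone. The small-bias spaces of Naor and Naor (1993) give $2^{O(d)}$ labelings of $2^d$ points that $d$ sequential requests cannot distinguish from coin tosses.

Let $m_{\rm random}(d,n)$ and $m_{\rm chosen}(d,n)$ be the least numbers of labels with which every $P$ admits a successful test. The three theorems give the following.

\begin{corollary}
For sufficiently large $d$ and $C_\gamma d\le n\le e^d$,
\begin{gather*}
\frac{c\,d}{(\log d)^2}\le m_{\rm random}(d,n)\le C_\gamma d,\\
\frac1{(\log d)^{47}}\,\frac d{\log n}\le m_{\rm chosen}(d,n)\le C_\gamma(\log d)^4\frac d{\log n}.
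\end{gather*}
The same bounds hold if one test must be successful for all $P$.
\end{corollary}

For example, fix $0<a<1$. The sample size needed to test with $d^{1-a}$ chosen labels is $n=\exp(d^{a+o(1)})$. Matching the Gaussian label count $\sqrt d$ therefore takes $\exp(d^{1/2+o(1)})$ observations.

\section{Conclusion}

In this article, we have determined the worst-case label cost of detecting linearly separated classes, up to powers of $\log d$. With polynomially many observations, finding out whether the classes differ costs nearly as many labels as learning the separating hyperplane. The large saving available for Gaussian covariates comes from the form of the distribution, and merely knowing the distribution does not provide it.

Three questions remain. The coordinate scales in our hard distributions span many orders of magnitude, so our lower bounds do not cover covariates restricted by moment or margin conditions. The design in Algorithm \ref{alg} comes from a minimax argument, and we do not know how to compute it efficiently. Finally, the exact powers of $\log d$ are open.

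\section*{Appendix. Technical proofs}

\subsection*{Proof of Theorem \ref{th:random}}

Let $L=2^\ell$ be the largest power of two with $17L(\ell+1)^2\le\varepsilon^2d$. If there is none, the hypothesis forces $m=0$ for small $c$. Otherwise $L\ge c\varepsilon^2d/(\log d)^2$, so we may assume $m\le L$.

Attach an independent uniform variable $V_B\in[0,1]$ to each dyadic block $B\subset\{1,\dots,L\}$. With $s=16(\ell+1)/\varepsilon^2$, put
\[
T_i=\sum_{u\le i}\Big(1+s\sum_{B\ni u}V_B\Big),\qquad j_i=\lfloor T_i\rfloor.
\]
Then $1\le j_1<\dots<j_L\le d$. Condition on all $V_B$ for which $B$ meets $\{1,\dots,i\}$, where $i\ge0$. The next $r$ integers contain a dyadic block of size at least $r/4$. Hence $T_{i+r}$ has conditional density at most $4/(sr)$. For any fixed sequence $(j_u^*)$, the conditional probability that $j_u=j_u^*$ for some $u>i$ is thus at most
\[
\sum_{r\le L}\frac4{sr}\le a:=\frac{\varepsilon^2}4.
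\]
Let $R$ be the number of such coincidences. Applying the bound at successive coincidences gives $\Pr(R\ge k)\le a^k$, and so $\E e^{R/2}\le1+3a$.

Let $U$ be uniform on $\{1,\dots,L\}$ and, independently, $g\sim N(0,I_d)$. Let $P$ be the distribution of the vector with coordinates $e^{MUj}g_j$, where $M$ is chosen below. Take independent fair signs $\theta_i$. Set $\omega_{j_i}=\theta_ie^{-Mb_i}$, and set the other coordinates of $\omega$ to zero, where
\[
b_1=0,\qquad b_{i+1}-b_i=(i+\tfrac12)(j_{i+1}-j_i).
\]
The function $i\mapsto Uj_i-b_i$ has its unique maximum at $i=U$. Therefore $\sign(\omega'X)$ converges almost surely to $h(U,g)=\theta_U\sign(g_{j_U})$ as $M\to\infty$. Fix $M$ so that they differ with probability at most $\varepsilon/(2L)$. At a cost of $\varepsilon/2$ in advantage, we may use the labels $h$. We also reveal $(U,g)$ for every observation.

The likelihood ratio against fair coins is now $Z=\E_h\prod_{t\le m}\{1+Y_th(U_t,g_t)\}$. It does not involve the unlabeled observations. For an independent copy $h^*$ of $h$,
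\[
\rho:=\E_{U,g}(hh^*)=\frac1L\sum_i\theta_i\theta_i^*1\{j_i=j_i^*\}.
\]
Averaging first over the signs, we obtain
\[
\E_0Z^2=\E(1+\rho)^m\le\E e^{m\rho}\le\E e^{m^2R/(2L^2)}\le1+3a.
\]
The total variation distance is at most $\sqrt{3a}/2\le\varepsilon/2$. \qed

\subsection*{Proof of Theorem \ref{th:chosen}}

Put
\[
L=2^\ell,\qquad D=\ell^{44},\qquad G=\ell^6,\qquad\delta=\ell^{-6},
\]
where $\ell$ is the largest integer with $LD\le d$. We work in dimension $LD$. Any remaining coordinates of $X$ are independent standard normal, and those of $\omega$ are zero. We may assume that the test requests exactly $m\ge1$ distinct labels. For large $d$, the hypothesis gives
\begin{equation}\label{eq:budget}
m\log(4n)\le L/\ell^2.
\end{equation}

\paragraph{Step 1. Random paths.}
A dyadic interval is a set $[kr,(k+1)r]\subset[0,L]$, where $k$ is an integer and $r\in\{1,2,4,\dots,L\}$. For such an interval $I$ with $|I|\ge2$, let $\Lambda_I$ be the symmetric tent function of height one supported on $I$. Take independent variables $U_I$ uniform on $\{1,\dots,|I|/2\}$ and $U_0$ uniform on $\{1,\dots,L\}$. Define
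\[
\beta(z)=2z+\frac1\ell\Big(U_0+\sum_IU_I\Lambda_I(z)\Big),\qquad0\le z\le L.
\]
This path has three properties.
\begin{itemize}
\item[(B1)] It is linear between consecutive integers, with slopes in $[1,3]$. Its values at integers are multiples of $1/(\ell L)$ in $(0,3L]$.
\item[(B2)] Take dyadic intervals with disjoint interiors. Condition on the values at their endpoints, and on any further values outside their interiors. The pieces over these intervals are then independent, and the law of each depends only on its own endpoints.
\item[(B3)] Let $A$ be an interval of length at least one. If an integer $j$ in a dyadic interval $[u,v]$ has distance $\rho\ge1$ from the nearer endpoint, then
\[
\Pr\{\beta(j)\in A\mid\beta(u),\beta(v)\}\le3\ell|A|/\rho.
\]
Unconditionally, $\Pr\{\beta(j)\in A\}\le2\ell|A|/L$ for every $j$.
\end{itemize}
For (B1), each of the $\ell$ scales contributes at most $1/\ell$ to the absolute slope. For (B2), the piece over $I$ is its chord plus the terms indexed by subintervals of $I$, and those terms vanish outside the interior of $I$. For (B3), take the dyadic subinterval $I'$ at the nearer endpoint with $|I'|/4<\rho\le|I'|/2$. Then $U_{I'}$ has at least $\rho$ equally likely values and moves $\beta(j)$ in steps larger than $1/(2\ell)$. The unconditional bound uses $U_0$.

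Let $\alpha=2L+(2\ell L)^{-1}-\tilde\beta$, where $\tilde\beta$ is an independent copy of $\beta$. Properties (B2) and (B3) also hold for $\alpha$. The difference $\alpha-\beta$ has slopes in $[-6,-2]$. It is positive at $0$, negative at $L$, and nonzero at integers. Hence it vanishes in exactly one interval $(J-1,J)$, where $J=J(\alpha,\beta)\in\{1,\dots,L\}$.

\paragraph{Step 2. The distribution and the prior.}
Take independent $g_j,\theta_j\sim N(0,I_D)$ for $j=1,\dots,L$. Define the $j$th blocks of $X$ and $\omega$ by
\[
X^{(j)}=\exp\Big\{M\sum_{i=0}^{j-1}\alpha(i)\Big\}g_j,\qquad
\omega^{(j)}=\exp\Big\{-M\sum_{i=0}^{j-1}\beta(i)\Big\}\theta_j.
\]
Their distributions are $P\in\mathcal G_d$ and $\Pi$. The partial sum $\sum_{i<j}\{\alpha(i)-\beta(i)\}$ has its unique maximum at $j=J$. Thus $\sign(\omega'X)\to\sign(g_J'\theta_J)$ almost surely as $M\to\infty$. Fix $M$, depending only on $d$, so that they differ with probability at most $\exp(-2L)$.

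By \eqref{eq:budget}, $n\le\exp(L)$. At a cost of $\exp(-L)$, we may therefore replace every label by $\sign(g_J'\theta_J)$. We also reveal $\xi=(\alpha,g_1,\dots,g_L)$ for each observation, and call these $n$ independent objects the \emph{pool}. Conditioning on the internal randomness of the test, we may take it to be deterministic.

\paragraph{Step 3. A truncated likelihood ratio.}
A \emph{segment} $\sigma$ over a dyadic interval $I=[u,v]$ is a possible value of $(I,\beta(u),\beta(v))$. By (B1), there are at most $2L(3\ell L^2)^2\le L^6$ segments. An \emph{edge} is a segment over a unit interval, viewed also as a line segment in the plane. Let $e_j$ be the edge of $\beta$ over $[j-1,j]$. We say that $\alpha$ \emph{crosses} $\sigma$ if $\alpha(u)>\beta(u)$ and $\alpha(v)<\beta(v)$. In sums and products, $j\in I$ means $[j-1,j]\subset I$.

A \emph{square} of side $r$ over $I$, and its \emph{box}, are the sets
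\[
Q=I\times[kr,(k+1)r),\qquad Q^*=I\times[(k-3)r,(k+4)r],
\]
where $I$ is dyadic, $|I|=r$, and $k$ is an integer with $0\le k<4L/r$. We write $I_Q=I$. There are at most $4L^2$ squares of each side, and $Q\subset Q_1$ implies $Q^*\subset Q_1^*$. The slope bounds have three consequences.
\begin{itemize}
\item If an endpoint of the graph of $\beta$ over $I_Q$ lies in $Q$, that whole piece lies in $Q^*$.
\item A path $\alpha$ or $\beta$ meets at most $11$ boxes over any given interval.
\item If it meets $Q^*$, its value at the left end of $I_Q$ lies in a fixed interval of length $13r$.
\end{itemize}

Consider a \emph{history} $(\xi_1,y_1,\dots,\xi_m,y_m)$ of requested observations and answers, where $\xi_t=(\alpha_t,g_{t1},\dots,g_{tL})$. We shall define numbers $\phi_t(I)\ge1$ by induction on $t$. Call $Q$ \emph{heavy at time $t$} if
\[
\sum_{i\le t}\phi_i(I_Q)\,1\{\alpha_i\text{ meets }Q^*\}>G|I_Q|.
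\]
A heavy square remains heavy. At step $t$, first set
\[
\phi_t([j-1,j])=1+D\max_{i<t}\cos^2\angle(g_{ij},g_{tj}),
\]
with an empty maximum equal to zero. This determines which unit squares are heavy at time $t$.

Request $t$ is \emph{retained} at an edge $e$ if $\alpha_t$ crosses $e$, and $e$ is contained neither in the box of a square heavy at time $t-1$ nor in the box of a unit square heavy at time $t$. For an edge $e$ over $[j-1,j]$ and a segment $\sigma$ over $I$, put
\[
z_t(e)=\E_\theta\prod_{\substack{i\le t\\ i\text{ retained at }e}}\{1+y_i\sign(g_{ij}'\theta)\},\qquad
Z_t(\sigma)=\E_\beta\Big[\prod_{j\in I}z_t(e_j)\,\Big|\,\sigma\Big].
\]
Here $\theta\sim N(0,I_D)$, and the history is held fixed in both expectations.

Write $z_t(e)-z_{t-1}(e)=y_t\mu_t(e)$, where $\mu_t(e)$ does not depend on $y_t$. Since $\alpha_t$ crosses only one edge of each path $\beta$,
\begin{equation}\label{eq:inc}
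Z_t(\sigma)-Z_{t-1}(\sigma)=y_t\sum_jc_{tj}(\sigma),\qquad
c_{tj}(\sigma)=\E_\beta\Big[\mu_t(e_j)\prod_{i\in I,\,i\ne j}z_{t-1}(e_i)\,\Big|\,\sigma\Big],
\end{equation}
with $c_{tj}(\sigma)=0$ for $j\notin I$. Finally, for each dyadic $I'$ with $|I'|\ge2$, set
\[
\phi_t(I')=1+\max_\sigma\frac{\{\sum_{j\in I'}c_{tj}(\sigma)\}^2}{\sum_{j\in I'}c_{tj}(\sigma)^2},
\]
where the maximum is over all segments and $0/0=0$. This completes the induction.

Replacing $g_{tj}$ by $-g_{tj}$ does not affect where request $t$ is retained. It therefore reverses the sign of $c_{tj}(\sigma)$ and leaves $c_{ti}(\sigma)$ unchanged for $i\ne j$. This symmetry is used in Step 5.

\paragraph{Step 4. The truncated ratio stays near one.}

\begin{lemma}\label{lem:mart}
Fix any pool and any deterministic test, and answer its requests by independent fair coins. Let $\tau$ be the first $t$ at which $|Z_t(\sigma)-1|>1/\ell$ for some $\sigma$. Then $\Pr(\tau\le m)\le1/L$.
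\end{lemma}

\begin{proof}
Every edge $e$ lies in the box of a unit square. All requests retained at $e$ meet this box, and the square is not heavy when any of them is retained. Hence their number is $k\le G$, and the pairwise cosines of their vectors $g_{ij}$ are at most $\sqrt{G/D}$ in absolute value. The Gram matrix $\Gamma$ of the normalized vectors satisfies
\[
\|\Gamma-I_k\|_{\rm op}\le\eta:=G^{3/2}D^{-1/2}=\ell^{-13}.
\]
Compare the $N(0,\Gamma)$ density with the $N(0,(1\pm\eta)I_k)$ densities. This shows that each orthant probability is $2^{-k}$ up to a factor of $\{(1+\eta)/(1-\eta)\}^{k/2}$. Since $z_t(e)$ is $2^k$ times an orthant probability, $|z_t(e)-1|\le C\ell^{-7}$. Thus $|\mu_t(e)|\le\delta$ for large $\ell$.

Fix $\sigma$ over $I=[u,v]$, and let $t\le\min(\tau,m)$. Put $q_{tj}=\Pr_\beta(\alpha_t\text{ crosses }e_j\mid\sigma)$ for $j\in I$. The part of $I$ outside $[j-1,j]$ splits into at most $\ell$ dyadic intervals. Condition on their endpoints and on $e_j$. By (B2) and the definition of $\tau$,
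\begin{equation}\label{eq:c}
|c_{tj}(\sigma)|\le\delta(1+1/\ell)^\ell q_{tj}\le3\delta q_{tj}.
\end{equation}
In particular, the increment \eqref{eq:inc} is at most $3\delta$ in absolute value, and is zero unless $\alpha_t$ crosses $\sigma$.

Suppose that $\alpha_t$ crosses $\sigma$. Let $\rho$ be the smaller of $\alpha_t(u)-\beta(u)$ and $\beta(v)-\alpha_t(v)$. We treat the first case, the second being symmetric. For every path through $\sigma$, the crossing point $z$ satisfies
\[
\rho/6\le z-u\le\rho/2,\qquad v-z\ge\rho/6.
\]
Let $I_t=[u,u+r]\subset I$ be the shortest dyadic interval with $r\ge\min(\rho/2,|I|)$. Then $r\le\max(1,\rho)$, and $q_{tj}=0$ outside $I_t$.

We claim that $\max_jq_{tj}\le C\ell/r$. This is trivial for $r\le12$. Otherwise, every $j$ with $q_{tj}>0$ has distance at least $\rho/6-1\ge r/12$ from $u$ and $v$. Crossing $e_j$ requires $0<\beta(j)-\alpha_t(j)<6$, so (B3) proves the claim. By \eqref{eq:c}, $\sum_jq_{tj}\le1$ and the definition of $\phi_t$,
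\begin{equation}\label{eq:qv}
\{Z_t(\sigma)-Z_{t-1}(\sigma)\}^2\le\phi_t(I_t)\sum_{j\in I_t}c_{tj}(\sigma)^2\le C\delta^2\ell\,\frac{\phi_t(I_t)}{|I_t|}.
\end{equation}
For $|I_t|=1$, the first inequality holds because $\phi_t\ge1$.

Let $Q_t$ be the square over $I_t$ that contains $(u,\beta(u))$. Every path through $\sigma$ stays in $Q_t^*$ over $I_t$. Consequently $\alpha_t$ meets $Q_t^*$, and the increment vanishes if $Q_t$ is heavy at time $t-1$. Counting both endpoints of $\sigma$, there are at most $2(\ell+1)$ possible squares $Q_t$.

Fix one such square $Q$, and consider the times with $Q_t=Q$ and a nonzero increment. Apart from the last of them, their values $\phi_t(I_Q)$ sum to at most $G|I_Q|$. Hence \eqref{eq:qv} gives, for every sequence of answers,
\[
\sum_{t\le\min(\tau,m)}\{Z_t(\sigma)-Z_{t-1}(\sigma)\}^2\le2(\ell+1)(C\delta^2\ell G+9\delta^2)\le C\ell^{-4}.
\]
By \eqref{eq:inc}, each increment is a fair sign times a function of the earlier signs. The exponential supermartingale inequality, based on $\cosh x\le\exp(x^2/2)$, therefore yields
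\[
\Pr\{|Z_{\min(\tau,m)}(\sigma)-1|>1/\ell\}\le2\exp(-c\ell^2).
\]
A union bound over at most $L^6$ segments finishes the proof.
\end{proof}

\paragraph{Step 5. The heavy squares have a small cover.}
Call a family $F$ of squares of side $r$ \emph{thin} if each square of side $R\ge r$ contains at most $R/r$ of its members. The next two lemmas adapt the classical moment argument of Khasminskii and covering argument of Frostman.

\begin{lemma}\label{lem:hit}
Let $F$ be a fixed thin family, and let $N$ count the $Q\in F$ for which $\alpha$ meets $Q^*$. Then $\E\exp(cN/\ell^3)\le2$.
\end{lemma}

\begin{proof}
Take a dyadic $I=[u,v]$ with $|I|\ge r$, and condition on $\alpha(u)$ and $\alpha(v)$. We first show that the members lying over subintervals of $I$ contribute at most $C\ell^2$ to the conditional mean of $N$.

The two end intervals of length $r$ contribute at most $22$. The rest of $I$ is covered by the intervals $[u+\rho,u+2\rho]$ and $[v-2\rho,v-\rho]$, for $\rho=r,2r,\dots,|I|/4$. Over one of these intervals, $\alpha$ is within $6\rho$ of its value at the nearer end of $I$. The members whose boxes it can meet thus lie in at most $C$ squares of side $\rho$. By thinness, there are at most $C\rho/r$ of them. By (B3), each box is met with probability at most $C\ell r/\rho$. Summing over $\rho$ proves the bound.

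Write $N=\sum_kN_k$, where $N_k\le11$ counts the members over $[(k-1)r,kr]$. The interval $[kr,L]$ splits into at most $\ell$ dyadic intervals of length at least $r$. Conditioning further on their endpoints and using (B2), we get
\[
\E\Big[\sum_{i\ge k}N_i\,\Big|\,\alpha\text{ on }[0,kr]\Big]\le a:=C\ell^3.
\]
For an integer $b\ge1$, we have $N^b\le b!\sum_{k_1\le\dots\le k_b}N_{k_1}\cdots N_{k_b}$. Successive conditioning gives $\E N^b\le b!\,a^b$, and so $\E\exp\{N/(2a)\}\le2$.
\end{proof}

\begin{lemma}\label{lem:cover}
With probability at least $1-1/L$, the pool has the following property. For every history of $m$ distinct observations, the squares heavy at time $m$ are contained in a family of squares whose sides sum to at most $2L/\ell^2$.
\end{lemma}

\begin{proof}
Fix an ordered list of $m$ distinct pool indices and a list of answers. The corresponding $\xi_1,\dots,\xi_m$ are independent. Fix also $t$ and $r$.

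If $r=1$, condition on $\xi_1,\dots,\xi_{t-1}$ and $\alpha_t$. If $r\ge2$, condition in addition on each $g_{tj}$ up to sign. In both cases the variables $\phi_t(I)$ with $|I|=r$ are conditionally independent. For $r\ge2$ this follows from the symmetry noted in Step 3.

Each $\phi_t(I)-1$ is a maximum of at most $L^6$ squared variables. Each such variable is either $\sqrt D$ times a coordinate of a uniform unit vector, or a normalized linear combination of fair signs. Its even moments are at most those of $N(0,1)$. Hence the conditional mean of $\exp\{\phi_t(I)/4\}$ is at most $2L^6\le L^7$.

Now fix a thin family $F$ of side $r$, and put
\[
W_t=\sum_{Q\in F}\phi_t(I_Q)\,1\{\alpha_t\text{ meets }Q^*\}.
\]
Each interval occurs in at most $11$ nonzero terms. For $0<\lambda\le1/44$, conditional independence and Jensen's inequality give
\[
\E[\exp(\lambda W_t)\mid\xi_1,\dots,\xi_{t-1},\alpha_t]\le L^{28\lambda N(\alpha_t)}.
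\]
Take $\lambda=c/\ell^4$ with $c$ small. Lemma \ref{lem:hit} then implies $\E\exp(\lambda\sum_tW_t)\le2^m$. If all members of $F$ are heavy, then $\sum_tW_t>Gr|F|$. This has probability at most $2^m\exp(-c\ell^2r|F|)$.

There are at most $(2n)^m$ lists of indices and answers, and at most $(4L^2)^b$ families of size $b$ for each $r$. By \eqref{eq:budget}, the probability that some history has a thin family of heavy squares with $r|F|\ge L/\ell^3$ is at most
\[
(4n)^m\sum_r\sum_{b\ge L/(r\ell^3)}(4L^2)^b\exp(-c\ell^2rb)
\le2(\ell+1)\exp\Big(\frac L{\ell^2}-\frac{cL}{2\ell}\Big)\le\frac1L.
\]

Outside this event, fix a history and a side $r$. Choose a maximal thin family $F$ of heavy squares of side $r$. Call a square of side $R\ge r$ full if it contains exactly $R/r$ members of $F$. Members of $F$ are full, and by maximality every other heavy square of side $r$ lies in a full square. The maximal full squares have disjoint interiors, so their sides sum to at most $r|F|<L/\ell^3$. Combining the $\ell+1$ values of $r$ proves the lemma.
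\end{proof}

\paragraph{Step 6. Removing the truncation.}
Fix a pool as in Lemma \ref{lem:cover}. Each $y\in\{-1,1\}^m$ determines the requests of the test, and hence a history. Let $p_1(y)$ be the probability of these answers under the prior.

If $\beta$ meets no box of a heavy square, every request is retained at the edge of $\beta$ that it crosses. Since the $\theta_j$ are independent, the conditional probability of $y$ given such a path is $2^{-m}\prod_jz_m(e_j)$. Let $\mathcal C$ be the cover from Lemma \ref{lem:cover}. As $z_m\ge0$,
\[
2^mp_1(y)\ge\E_\beta\prod_jz_m(e_j)-\sum_{Q\in\mathcal C}\E_\beta\Big[\prod_jz_m(e_j)\,1\{\beta\text{ meets }Q^*\}\Big].
\]

Suppose that $\tau>m$ for this $y$. The first term is an average of $Z_m(\sigma)$ over segments over $[0,L]$, so it is at least $1-1/\ell$. Now take $Q\in\mathcal C$ of side $R$. Meeting $Q^*$ forces the value of $\beta$ at the left end of $I_Q$ into an interval of length $13R$. By (B3), this has probability at most $26\ell R/L$. Split $[0,L]$ into $I_Q$ and at most $\ell$ other dyadic intervals. Given their endpoints, the product has conditional mean at most $(1+1/\ell)^{\ell+1}\le4$. Therefore
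\[
2^mp_1(y)\ge1-\frac1\ell-\frac{104\ell}L\cdot\frac{2L}{\ell^2}=1-\frac{209}\ell.
\]
By Lemma \ref{lem:mart}, the total variation distance $\sum_y\{2^{-m}-p_1(y)\}_+$ is at most $209/\ell+1/L$. Adding the exceptional probabilities from Step 2 and Lemma \ref{lem:cover}, the advantage is at most $C/\ell\le C/\log d$. \qed

\subsection*{Proof of Theorem \ref{th:upper}}

We use the following known fact (Tyler, 1987; D\"umbgen and Tyler, 2005; see Forster, 2002, for finite sets). If a random vector $w\in\R^p$ lies in each proper linear subspace with probability zero, then there is an invertible matrix $A$ such that $Aw/\|Aw\|$ has second moment matrix $I_p/p$.

\paragraph{Existence of a design.}
The laws of $\nu$ satisfying \eqref{eq:spread} form a nonempty, convex, weakly compact set. The left side of \eqref{eq:vary} is continuous and linear in the law. By compactness, it suffices to satisfy \eqref{eq:vary} on each finite subset of $\mathcal F$. By the minimax theorem, it then suffices to satisfy it on average over an arbitrary finitely supported prior on $\mathcal F$.

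Fix such a prior. We construct a martingale $\nu_0,\dots,\nu_k$ of probability vectors, with $\nu_0$ uniform. Call $f$ \emph{active} at time $t$ if $|\nu_t(f)-\bar f|\le\gamma/4$. If the active vectors have prior mass less than $1/2$, stop, and keep $\nu_t$ unchanged from then on.

Otherwise, draw $f$ from the prior conditioned on being active. Given $f$, draw a standard normal vector $w$ conditioned on the nonempty open cone
\[
\{w:(f_i-\bar f)\,w'\tilde x_i>0\text{ for all }i\}.
\]
Apply the fact above to the marginal law of $w$. Replace $w$ by $Aw/\|Aw\|$, and let $u_i$ be the unit vector in the direction of $(A')^{-1}\tilde x_i$. The signs of the inner products are preserved. We now have $\E ww'=I_p/p$ and
\[
\kappa_i:=\E|w'u_i|\ge\E(w'u_i)^2=\frac1p,\qquad
\{f_i-\nu_t(f)\}\,w'u_i\ge\frac\gamma4|w'u_i|.
\]

Let $\Lambda$ be the law of $w$ multiplied by an independent fair sign. The function $q_i(z)=2(z'u_i)_+/\kappa_i$ is a probability density with respect to $\Lambda$. It satisfies
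\[
q_i\le2p,\qquad\int z\,q_i(z)\,d\Lambda(z)=\frac{u_i}{p\kappa_i}.
\]
Independently of $(f,w)$, draw an index $i$ from $\nu_t$, and then draw $V$ with density $q_i$. Define $\nu_{t+1}$ as the posterior distribution of the index given $V$. This is a martingale step. Conditionally on the past,
\[
\E\max_i\nu_{t+1,i}=\int\max_i(\nu_{t,i}q_i)\,d\Lambda\le2p\max_i\nu_{t,i}.
\]
Thus $\nu_k$ satisfies \eqref{eq:spread}. Again conditionally on the past,
\[
\E[\{\nu_{t+1}(f)-\nu_t(f)\}\,w'V]
=\sum_i\frac{\nu_{t,i}}{p\kappa_i}\,\E[\{f_i-\nu_t(f)\}\,w'u_i]\ge\frac\gamma{4p}.
\]
Since $\E(w'V)^2=1/p$, the Cauchy--Schwarz inequality shows that the mean squared increment is at least $\gamma^2/(16p)$. Under the original prior it is at least $\gamma^2/(32p)$.

If the process stops before time $k$ with probability at least $1/2$, then the prior average of $\E\{\nu_k(f)-\bar f\}^2$ is at least $\frac14(\gamma/4)^2\ge v_k$. Otherwise, each of the $k$ steps is taken with probability at least $1/2$. Orthogonality of martingale increments then gives the lower bound $k\gamma^2/(64p)=v_k$. Hence a $k$-design exists. The set $\mathcal F$ depends on the covariates only through their separable sign patterns, so the design can be chosen measurably.

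\paragraph{The halfspace scan.}
Under $H_0$, all the population covariances are zero. Under $H_1$, the covariance for the true halfspace is
\[
\E[\{f(X)-\pi\}1\{X\in H\}]=\tfrac12\E|f(X)-\pi|\ge\gamma/2.
\]
Halfspaces have VC dimension $d+1$. By the Vapnik--Chervonenkis inequality, $C_\gamma d$ labels estimate all these covariances with error less than $\gamma/4$, with probability at least $0.95$. The scan is therefore successful. If $n<(C_\gamma p)^{10}$, its label count satisfies the bound in the theorem.

\paragraph{Larger samples.}
Now $k\ge1$, $(2p)^k\le\sqrt n$ and $S\le C_\gamma\log p$. The number of indices drawn is
\[
m\le C_\gamma\Big(\frac{S^2}{v_k}+4^S\Big)\log p\le C_\gamma\frac pk(\log p)^3\le C_\gamma\Big(1+\frac d{\log n}\Big)(\log d)^4.
\]
By \eqref{eq:spread}, any two draws coincide with probability at most $n^{-1/2}$. Since $m\le C_\gamma p^2$, a repetition has probability at most $0.01$ once the constant in the threshold for $n$ is large enough. Apart from this event, we may regard each draw as receiving a fresh label.

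Put $f_i=f(X_i)$. Given the covariates and the copies of $\nu$, a group proportion is then an average of independent Bernoulli variables with mean $\nu(f)$. For a reference group the mean is $\bar f$. There are at most $C_\gamma p^2$ groups. By Hoeffding's inequality, with probability at least $0.99$, every proportion at every scale $s$ is within $2^{-s-2}$ of its mean. Under $H_0$ all the means coincide, so the size is at most $0.05$.

Under $H_1$, we have $|\bar f-\pi|\le\gamma/2$ with probability at least $0.99$. In that case $f\in\mathcal F$, since the hyperplane can be shifted to avoid the sample points. For $\Delta=\nu(f)-\bar f$, condition \eqref{eq:vary} gives
\[
v_k\le\E\Delta^2\le\frac{v_k}2+\sum_{s=1}^S4^{1-s}\Pr(|\Delta|>2^{-s}).
\]
Hence $\Pr(|\Delta|>2^{-s})\ge4^sv_k/(8S)$ for some $s$. With probability at least $1-e^{-5}$, some copy of $\nu$ at this scale has $|\Delta|>2^{-s}$. Its group then differs from the reference group by more than $2^{-s-1}$. The four exceptional probabilities sum to less than $0.05$. \qed

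\end{document}
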